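# Locally Private Joint Quantile Inference with Limited Interaction: Smoothness Thresholds and Exact Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that estimates quantiles from locally private reports must commit to its queries before it knows where the quantiles are. We measure the cost of this commitment over all $\varepsilon$-locally private protocols with $r$ rounds. The privacy level and the $k$ quantile levels are fixed. The density on $[0,1]$ is bounded away from zero and infinity and has a known modulus of continuity $\omega$. We determine the minimax rate for every $r$ and $\omega$. For fixed $r\ge2$, root-$n$ accuracy is possible exactly when $\omega(x)=O\{1/\log^{(r-1)}(1/x)\}$, where $\log^{(t)}$ is the $t$-fold logarithm. For one quantile, the efficient variance is attainable exactly when $O$ is replaced by $o$. When $r\ge2$ and the loss relative to the root-$n$ rate diverges, we find the exact asymptotic minimax risk of the rank errors for every even, convex, coercive loss of polynomial growth. One explicit protocol attains all these risks. In the same regime, its density-free confidence set has asymptotically minimal volume if $k\le2$ or the confidence level is sufficiently high.

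## 1 Introduction

Private surveys are usually fielded in waves, and their questions can be revised only between waves. This matters for quantiles, because the most informative threshold is the unknown target itself. We study estimation of

$$\boldsymbol Q=(Q_1,\ldots,Q_k)^\top,\qquad Q_j=F^{-1}(\tau_j),\qquad 0<\tau_1<\cdots<\tau_k<1,$$

from $n$ users under $\varepsilon$-local differential privacy (LDP). We ask how precise joint inference can be after $r$ rounds, and which reporting channel achieves that precision.

Online private inference provides one starting point. Liu et al. (2023) update a threshold after every user. Anonymous (2027) localizes several quantiles, commits to a channel from a finite library, and also studies inference at frozen thresholds. That paper assumes a locally Hölder density and finds that volume and width can favor different channels. Liu and Hu (2026) use a related correction for growing quantile grids, also under Hölder smoothness. Steinberger (2024) develops two-step efficiency for regular parametric models. These results do not determine when freezing the queries is harmless, or what it costs otherwise.

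Lower bounds provide another starting point. On finite domains, Aamand et al. (2025) separate nonadaptive from fully adaptive quantile estimation, building on Edmonds et al. (2020). Liu, Chang and Hu (2026) show that the whole quantile function has integrated squared risk of order $(\log n)^2/n$, even with interaction. At prespecified levels, interaction can remove this logarithm, and we determine how quickly it does so. Iterated-logarithm tradeoffs are known in communication complexity and best-arm selection (Sağlam and Tardos, 2013; Agarwal et al., 2017). Our lower bound follows the round-elimination principle of Nisan and Wigderson (1993).

There are two difficulties. First, a private report can examine every part of the domain at once, and a user may respond in several rounds (Joseph et al., 2019). Counting queried thresholds therefore gives no lower bound. Second, an exact constant requires optimization over all private channels, both for one partition and across spatial scales.

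Our main observation is an uncertainty principle. Suppose the quantile could lie in any of $M$ cells when a round is designed. The information about a logarithmic perturbation centered at the quantile is then governed by a truncated Hilbert transform of the channel. Plancherel's identity forces an error of $(\log M)/(\pi\kappa\sqrt n)$, for an explicit privacy constant $\kappa$. This error determines how many cells the next round must cover. Once the window has small probability, a random-partition channel attains the bound.

The resulting recursion gives the minimax rate for each number of rounds, over densities bounded away from zero and infinity with a known modulus. In particular, two rounds give root-$n$ accuracy exactly under the Dini–Lipschitz condition $\omega(x)=O\{1/\log(1/x)\}$. When $r\ge2$ and the cost of commitment diverges, the optimal rank errors are asymptotically independent with a common variance. A single channel is then optimal for both Euclidean and maximum error, and also for volume at high confidence levels.

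Section 2 constructs the procedure and Section 3 states the results. Section 4 evaluates the constants, and Section 5 concludes. All proofs are in the appendices.

## 2 A mechanism for inference in few rounds

### 2.1 Protocols and localization scales

Fix $\varepsilon>0$, the levels $\tau_j$, and $0<a<1<b$. Put $\lambda=e^\varepsilon$. A *modulus* is a bounded nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(x)/x$ is nonincreasing. Let $\mathcal F_\omega$ contain the distribution functions on $[0,1]$ whose densities satisfy

$$a\le f\le b,\qquad |f(x)-f(y)|\le\omega(|x-y|)\quad(x\ne y).$$

The choice $\omega\equiv b-a$ imposes no smoothness. Constants $c,C$ may depend on these fixed quantities, but never on $n$ or $r$. Throughout, $n$ is sufficiently large.

The observations $X_1,\ldots,X_n$ are i.i.d. from $F$. An *$r$-round protocol* begins with an independent public seed. In each round, every user independently draws a message from a countable alphabet, using a kernel that depends on that user's observation and the preceding transcript. Silence is a possible message. The protocol is $\varepsilon$-LDP if, for each seed, changing one observation changes every transcript probability by a factor of at most $\lambda$.

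For an estimator $\widehat{\boldsymbol Q}\in[0,1]^k$, define the rank error and its minimax risk by

$$\mathcal E=\{F(\widehat Q_j)-\tau_j\}_{j\le k},\qquad R_{n,r}=\inf\sup_{F\in\mathcal F_\omega}(\mathbb E_F\|\mathcal E\|^2)^{1/2}.$$

The infimum covers all $r$-round $\varepsilon$-LDP protocols and estimators. Rank error and quantile error differ by factors between $a$ and $b$.

Define $w$, $u$ and the localization scales $\ell_t$ by

$$w\,\omega(w)=n^{-1/2},\qquad u=\omega(w),\qquad \ell_0=\sqrt n,\qquad \ell_{t+1}=\log(e+u\ell_t).\tag{1}$$

On cells of length $w$, linear interpolation of $F$ has error at most $n^{-1/2}$. An uncertainty of $\ell_t/\sqrt n$ spans $u\ell_t$ such cells. The definition of a modulus gives

$$cn^{-1/2}\le w\le Cn^{-1/4},\qquad \ell_1\asymp\log n,\qquad \ell_0\ge\ell_1\ge\cdots>1.$$

Fix a sufficiently large constant $\ell_*$. In particular,

$$\ell_{t+1}\ge\ell_*\quad\Longrightarrow\quad\ell_t\ge2\ell_{t+1}.\tag{2}$$

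### 2.2 A channel for rarely occupied blocks

Put $\lambda_+=\lambda-1$, $\lambda_-=1-1/\lambda$, and

$$\kappa=\begin{cases}\tfrac12\sinh\varepsilon,&\varepsilon\le\log3,\\[2pt](1-e^{-\varepsilon})(\sqrt{e^\varepsilon+1}-1),&\varepsilon>\log3.\end{cases}\tag{3}$$

Set $p_+=\kappa/\lambda_+$ and $p_-=\min(1,\kappa/\lambda_-)$. Given finitely many blocks $I$, define a reference report law $\nu_0$ in two steps.

1. Draw a sign, equal to $+$ with probability $\pi_+=\lambda_-p_-/(\kappa+\lambda_-p_-)$.
2. Given the sign $\pm$, draw independent labels $g_I$, equal to $\lambda^{\pm1}$ with probability $p_\pm$ and to $1$ otherwise.

A user assigned to block $I$ reports the sign and labels from the tilted law $g_I\nu_0$. An unassigned user reports from $\nu_0$. Decode the report by

$$\zeta_I=\kappa^{-2}\{g_I-\mathbb E_{\nu_0}(g_I\mid\text{sign})\}.$$

This is a staircase channel in the sense of Kairouz et al. (2016). It modifies optimized unary encoding (Wang et al., 2017) for the case where most users are unassigned.

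**Proposition 2.1 (Optimal block channel).**

*(i) The channel is $\varepsilon$-LDP. For every input, $\mathbb E\zeta_I$ is the indicator of assignment to $I$, and $\mathbb E\zeta_I\zeta_{I'}=0$ for $I\ne I'$. Moreover, $\mathbb E\zeta_I^2=\kappa^{-2}$ for an unassigned user, and $\mathbb E\zeta_I^2\le\lambda\kappa^{-2}$ always.*

*(ii) If a positive function satisfies $\inf g\le1\le\sup g\le\lambda\inf g$, then every probability measure $\nu$ satisfies*

$$\operatorname{Var}_\nu g\le\kappa^2+(\lambda_+-2\kappa)(\mathbb E_\nu g-1).$$

Part (ii) will show that no other channel improves on $\kappa$.

### 2.3 Decoding the distribution function on a window

Use a grid of mesh $1/N$, where $N=\lceil1/w\rceil$. A *window* consists of $M\ge3$ consecutive cells, labeled $1,\ldots,M$. It may extend beyond $[0,1]$. Put

$$c_v=\frac1{2M}\cot\frac{\pi(2v+1)}{4M}\quad(0\le v<M),\qquad c_M=0,\qquad\Lambda=\sum_vc_v.$$

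For each user, publicly draw a length $B\in\{1,\ldots,M\}$ with $\mathbb P(B=l)=l(c_{l-1}-c_l)/\Lambda$, and a uniform residue modulo $B$. The blocks are the integer intervals $(y,y+B]$ for which $y$ has that residue and $-M\le y<M$. A user inside the window is assigned to the block containing that user's cell. Other users are unassigned.

On the cycle $\mathbb Z_{2M}$, with $|v|$ the cyclic distance from zero, let

$$K(v)=\Lambda^{-1}\sum_{v'\ge|v|}c_{v'}.$$

For a grid position $0\le x\le M$, set $\chi_x(v)=\mathbf 1\{v\le x\}$ on $1\le v\le M$, and $\chi_x(v)=(v-M)/M$ on $M<v\le2M$. Solve $K*\psi_x=\chi_x$ and form the score

$$S_x=\sum_I\psi_x(I)\zeta_I,\qquad\psi_x(I)=\sum_{v\in I}\psi_x(v).$$

Given $m$ users, reserve $\lfloor m/(2k\log M)\rfloor$ of them to estimate $F$ at the left endpoint by binary randomized response. Adding the average of $S_x$ over the remaining users gives $\widehat F$ at position $x$. Up to $k$ disjoint windows of equal length can share the remaining users. To do so, draw a partition for each window and apply the channel to all the blocks together.

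The mixture of block lengths uses the representation of convex kernels as mixtures of triangles (Pólya, 1949). It realizes the known $(\log M)/\pi$ factorization constant for prefix sums (Mathias, 1993) through a pure LDP channel. Sampling one scale per user follows Cormode et al. (2019).

### 2.4 Multiround estimation

A *step* for level $\tau$ takes a grid point $z$, an integer $3\le M\le N$, and $m$ fresh users. Put $M_i=\min(M^{2^i},N)$ for $i=0,1,\ldots$, stopping when $M_i=N$. Window $i$ has $M_i$ cells on each side of $z$. For $i\ge1$, it receives $\lfloor m/(2^{i+1}\log M)\rfloor$ users. The *core*, window $0$, receives the rest. The outer windows protect against an inaccurate center.

Estimate $F$ at each interior grid point from the smallest window containing it. Set $\widehat F(0)=0$ and $\widehat F(1)=1$, interpolate linearly, and return the smallest solution of $\widehat F(y)=\tau$.

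**Algorithm 1.** Let $r'$ be the smaller of $r$ and the first $t\ge1$ with $\ell_t<\ell_*$.

1. In each round $t\le r'$, run one step for each level.
2. In round one, use $M=N$ and the grid point nearest $1/2$. In round $t\ge2$, use $M=\lceil e^{\ell_t}\ell_t^7\rceil$ and the grid point nearest the preceding estimate.
3. For $t<r'$, give each level $m_t=\lfloor n/(6k\ell_{t+1})\rfloor$ users.
4. In round $r'$, divide the remaining users equally among the levels. If the $k$ cores are disjoint, pool their users. Return the estimates from this round.

By (2), the rounds before the last use at most $n/(2\ell_{r'})$ users. Each user sends at most one report, so the protocol is $\varepsilon$-LDP.

### 2.5 Joint confidence sets

Let $\Psi_k$ be the $\chi_k^2$ distribution function, $q=\Psi_k^{-1}(1-\alpha)$ for a fixed $0<\alpha<1$, and

$$s_n=\frac{\ell_r}{\pi\kappa\sqrt n}.$$

With $\widehat F_j$ the final curve for level $j$, report

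$$\mathcal C=\Big\{\theta\in[0,1]^k:\sum_j\{\widehat F_j(\theta_j)-\tau_j\}^2\le qs_n^2\Big\}.\tag{4}$$

No density estimate is required. We measure a set by its rank volume $\operatorname{vol}_F(\mathcal C)=\int_{\mathcal C}\prod_jf(\theta_j)\,d\theta$. Write $v_k$ for the volume of the unit ball.

## 3 Theoretical results

### 3.1 The minimax rate

**Theorem 3.1 (Every modulus and number of rounds).** *For all sufficiently large $n$ and all $r\ge1$,*

$$c\,\ell_r/\sqrt n\le R_{n,r}\le C\,\ell_r/\sqrt n.$$

*Algorithm 1 attains the upper bound.*

The lower bound allows repeated participation, whereas the algorithm queries each user once.

### 3.2 Exact joint inference

Call $\mathcal L:\mathbb R^k\to[0,\infty)$ *admissible* if it is even and convex, grows at most polynomially, and tends to infinity with $\|x\|$. Every norm is admissible, as is its square.

**Theorem 3.2 (Exact risk and volume).** *Let $r=r_n\ge2$, and suppose $\ell_r\to\infty$. Let $\xi\sim N_k(0,I_k)$.*

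*(i) Under every sequence of distributions in $\mathcal F_\omega$, Algorithm 1 satisfies $\mathcal E/s_n\Rightarrow\xi$. The coverage of (4) tends to $1-\alpha$, and $\operatorname{vol}_F(\mathcal C)/s_n^k\to v_kq^{k/2}$ in probability.*

*(ii) For every admissible loss,*

$$\inf\sup_{F\in\mathcal F_\omega}\mathbb E_F\mathcal L(\mathcal E/s_n)\longrightarrow\mathbb E\mathcal L(\xi),$$

*where the infimum covers all $r$-round $\varepsilon$-LDP procedures. Algorithm 1 attains this limit.*

*(iii) Assume $q\Psi_k'(q)\le1-\alpha$. Suppose a sequence of $r$-round $\varepsilon$-LDP confidence sets has coverage at least $1-\alpha-o(1)$, and rank volume at most $Vs_n^k$ with probability $1-o(1)$, both uniformly over $\mathcal F_\omega$. Then $V\ge v_kq^{k/2}$.*

The condition in (iii) holds for every $\alpha$ when $k\le2$, and for all sufficiently small $\alpha$ at any fixed $k$. For $k=5$ and $\alpha=0.05$, its left side is about $0.21$. The scale $s_n$ does not involve the levels or their number. In this regime, additional quantiles therefore cost no first-order marginal precision.

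### 3.3 When commitment is harmless

Write $V_\tau=\tau(1-\tau)+\lambda/(\lambda-1)^2$. This is the variance of one decoded randomized response at the true $\tau$-quantile.

**Theorem 3.3 (Smoothness thresholds).** *Fix $r\ge2$, and put $\Omega_r(x)=\omega(x)\log^{(r-1)}(1/x)$.*

*(i) $R_{n,r}=O(n^{-1/2})$ if and only if $\Omega_r(x)$ is bounded as $x\downarrow0$.*

*(ii) Let $k=1$. Every sequence $r_n$ satisfies $\liminf nR_{n,r_n}^2\ge V_\tau$. For the fixed $r$, we have $nR_{n,r}^2\to V_\tau$ if and only if $\Omega_r(x)\to0$ as $x\downarrow0$.*

Sufficiency in (ii) uses a fixed-threshold correction of the kind studied by Anonymous (2027). Necessity shows that no other protocol is efficient under a weaker modulus.

**Corollary 3.4 (No smoothness).** *Let $\omega\equiv b-a$. For each fixed $r\ge2$,*

$$R_{n,r}\sim\frac{\sqrt k\,\log^{(r)}n}{\pi\kappa\sqrt n}.$$

*Moreover, $R_{n,r_n}=O(n^{-1/2})$ if and only if $r_n\ge\log^*n-O(1)$, where $\log^*n$ is the first $t$ with $\log^{(t)}n\le1$.*

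## 4 Numerical illustration

Optimized unary encoding (OUE) has variance $\sinh^{-2}(\varepsilon/2)$ on an unoccupied block. Using it in Section 2.3 replaces $\kappa$ by $\sinh(\varepsilon/2)$. The table gives the limiting size ratios of our channel to OUE in the regime of Theorem 3.2. The entries are evaluations of the formulas, not simulations.

| $\varepsilon$ | $\kappa$ | $\sinh(\varepsilon/2)$ | Width ratio | Volume ratio, $k=5$ |
|---|---|---|---|---|
| 0.5 | 0.261 | 0.253 | 0.97 | 0.86 |
| 1 | 0.588 | 0.521 | 0.89 | 0.55 |
| 2 | 1.640 | 1.175 | 0.72 | 0.19 |

For an example of the thresholds, take one quantile and $\omega(x)\asymp\{\log(1/x)\}^{-\gamma}$ near zero. Two rounds are efficient if $\gamma>1$. If $\gamma=1$, they give the root-$n$ rate but not the efficient variance. If $0<\gamma<1$, their risk is asymptotic to $(1-\gamma)\log\log n/(\pi\kappa\sqrt n)$. Three rounds are efficient for every $\gamma>0$.

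## 5 Concluding remarks

The recursion (1) describes how smoothness and interaction substitute for each other. Each further round replaces the logarithm in the required modulus by its logarithm. When at least two rounds are used and the cost of commitment diverges, one channel is optimal for all admissible losses.

The exact constants are asymptotic, and iterated logarithms grow slowly, so they need not describe moderate samples. We have not determined the constant for one round, or at the boundary where $\Omega_r$ has a positive finite limit. Minimal volume without the condition in Theorem 3.2(iii), and adaptation to an unknown modulus, are also not settled here.

## A Mechanism lemmas and proofs

*Proof of Proposition 2.1.* Formula (3) gives $\kappa<\lambda_+$ and

$$\begin{aligned}4\kappa&=\lambda_++\lambda_-,&\kappa&\le\lambda_-&&(\lambda\le3),\\ \kappa^2&=\lambda_-(\lambda_+-2\kappa),&\kappa&>\lambda_-&&(\lambda>3).\end{aligned}\tag{5}$$

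(i) The conditional means of $g_I$ under $\nu_0$ are $1+\kappa$ and $1-\lambda_-p_-$, which average to one. Hence $g_I\nu_0$ is a probability law. For any report, the likelihood ratios of all inputs against $\nu_0$ lie in $\{1,\lambda\}$, or they all lie in $\{1/\lambda,1\}$. This proves privacy.

The expected conditional variance of $g_I$ is $\kappa(\lambda_++\lambda_--2\kappa)/2$ when $\lambda\le3$. It is $\lambda_-\kappa(\lambda_+-\kappa)/(\kappa+\lambda_-)$ otherwise. Both equal $\kappa^2$ by (5). The moment claims now follow from conditional independence of the labels and $g_I\le\lambda$.

(ii) Put $\varsigma=\lambda_+-2\kappa$ and $v=\inf g\in[1/\lambda,1]$. Write $\mathbb E_\nu g=vx$, with $x\in[1,\lambda]$. Since $(g-v)(\lambda v-g)\ge0$,

$$\operatorname{Var}_\nu g-\varsigma(\mathbb E_\nu g-1)\le v^2(x-1)(\lambda-x)-\varsigma(vx-1).$$

The right side is convex in $v$, so it suffices to check the endpoints. At $v=1$, it equals $y(2\kappa-y)\le\kappa^2$, where $y=x-1$. At $v=1/\lambda$, it equals $y(\lambda_-+\varsigma-y)$, where $y=1-x/\lambda\in[0,\lambda_-]$. If $\lambda\le3$, this is again $y(2\kappa-y)$. If $\lambda>3$, then $\varsigma=\kappa^2/\lambda_->\lambda_-$, so the maximum occurs at $y=\lambda_-$ and equals $\kappa^2$. ∎

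For random variables, $\|\cdot\|_p$ denotes the $L^p$ norm.

**Lemma A.1 (Window errors).** *Consider a window of $M$ cells with $m\ge2kML$ users, where $L=\log M$. Let $G=\widehat F-F$. For $p\ge2$ and grid points $x,x'$ that are $d$ cells apart,*

$$\|G(x)\|_p\le\frac{C_pL}{\sqrt m},\qquad\|G(x)-G(x')\|_p\le C_p\sqrt{\frac{L\log(e+d)}m}.$$

*Suppose $k$ disjoint windows share the users, their total probability tends to zero, and $M\to\infty$. Then, for any grid points $x_j$ in the respective windows,*

$$\pi\kappa\sqrt m\,L^{-1}\{G(x_j)\}_{j\le k}\Rightarrow N_k(0,I_k).$$

*Proof.* Summation by parts gives $\mathbb E(1-|v|/B)_+=K(v)$. Given $B$, every arc of length $B$ in the cycle is a block with probability $1/B$. Hence a user in cell $v$ has

$$\mathbb ES_x=(K*\psi_x)(v)=\mathbf 1\{v\le x\},$$

and an outside user has mean zero. Thus $\widehat F$ is unbiased. The same count shows that, whenever $K*\psi=\chi$,

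$$\mathbb E\sum_I\psi(I)^2=\langle\psi,K*\psi\rangle=\frac1{2M}\sum_{l=0}^{2M-1}\frac{|\widehat\chi(l)|^2}{\widehat K(l)}.\tag{6}$$

Here hats denote unnormalized discrete Fourier transforms.

Put $\sigma_l=\sin\{\pi l/(2M)\}$. We have

$$\Lambda\{K(v)-K(v+1)\}=\frac1{2M}\cot\frac{\pi(2v+1)}{4M}=\frac1{2M}\sum_{l=1}^{2M-1}\sin\frac{\pi l(2v+1)}{2M}.$$

So $K(v)$ differs by a constant from $(2M)^{-1}\sum_{l\ne0}\cos(\pi lv/M)/(2\Lambda\sigma_l)$. Therefore

$$\widehat K(l)=\frac1{2\Lambda\sigma_l}\quad(l\ne0),\qquad\widehat K(0)=\Lambda^{-1}\sum_v(2v+1)c_v\asymp\frac M\Lambda.$$

In particular, $\psi_x$ is well defined. Both $\Lambda$ and $(2M)^{-1}\sum_{l\ne0}(2\sigma_l)^{-1}$ equal $L/\pi+O(1)$.

The first difference of $\chi_x$ is a negative unit mass plus $1/M$ on $M$ consecutive points. For $l\ne0$, it follows that

$$\big|2\sigma_l|\widehat\chi_x(l)|-1\big|\le(M\sigma_l)^{-1}\le1.$$

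Thus (6) equals $L^2/\pi^2+O(L)$ for $\chi_x$. For $\chi_x-\chi_{x'}$, the transform is bounded by $\min(d,1/\sigma_l)$, so (6) is at most $CL\log(e+d)$. Also $|\widehat\psi_x|\le CL$. Parseval's identity gives $\sum_v|\psi_x(v)|\le CL\sqrt M$, and hence $|S_x|\le CL\sqrt M$.

By Bernstein's inequality, a centered average of $m$ copies of a bounded variable $Y$ has $L^p$ norm at most $C_p\{(\mathbb EY^2/m)^{1/2}+\|Y\|_\infty/m\}$. Apply this with Proposition 2.1(i). The endpoint estimate contributes $C_p\sqrt{L/m}$ and cancels from increments. This proves both moment bounds.

For shared windows, the scores have bounded means and zero cross moments. Their second moments are $(1+o(1))L^2/(\pi\kappa)^2$, because a user is unassigned with probability tending to one. Finally, $|S_x|/(L\sqrt m)\to0$ uniformly, so the Lindeberg theorem applies. ∎

## B Proofs for the multiround estimator

For one step, let $x_Q$ be the grid point nearest the target $Q$. Put

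$$D=N|z-x_Q|,\qquad d(x)=N|x-x_Q|,\qquad L=\log M,\qquad\mathcal E(y)=F(y)-\tau.$$

**Lemma B.1 (One step).** *Suppose $cn/L\le m\le n$. For $p\ge2$,*

$$\|\mathcal E(\widehat Q)\|_p\le C_p\log^4(M+D)/\sqrt m.\tag{7}$$

*If $D\le M/2$, then*

$$\|\mathcal E(\widehat Q)+G(x_Q)\|_p\le C_pL^{3/4}/\sqrt m,\qquad\|\mathcal E(\widehat Q)\|_p\le C_pL/\sqrt m.\tag{8}$$

*Proof.* We may assume $p\ge40$. Every window has at least $cn/\log^2n$ users and at most $C\sqrt n$ cells, so Lemma A.1 applies. The window used at a grid point $x$ has $M_i\le\{M+D+d(x)\}^2$ and at least $cm/\log M_i$ users. Hence

$$\|G(x)\|_p\le C_p\log^{3/2}\{M+D+d(x)\}/\sqrt m.\tag{9}$$

Let $W=\max_x|G(x)|/\{1+d(x)\}^{1/2}$, the maximum being over grid points. Summing $p$th moments gives $\|W\|_p\le C_p\log^{3/2}(M+D)/\sqrt m$.

The grid neighbors of any $y$ satisfy $d(x)\le2+C\sqrt n|\mathcal E(y)|$. The interpolation error of $F$ is at most $n^{-1/2}$. At $y=\widehat Q$, we therefore have

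$$|\mathcal E|\le n^{-1/2}+CW(1+\sqrt n|\mathcal E|)^{1/2}.$$

It follows that $|\mathcal E|\le C(n^{-1/2}+W+\sqrt nW^2)$. Since $n/m\le CL$, this proves (7).

Now suppose $D\le M/2$, and put $W'=\max_x|G(x)-G(x_Q)|/\{1+d(x)\}^{1/20}$. At core points in $(0,1)$, use the increment bound of Lemma A.1. Every other grid point has $d(x)\ge cM$, so (9) bounds its increment by $C_p\log^{3/2}\{e+d(x)\}/\sqrt m$ in $L^p$. Summing gives $\|W'\|_p\le C_p\sqrt{L/m}$. For every $y\in[0,1]$,

$$|\widehat F(y)-F(y)-G(x_Q)|\le n^{-1/2}+CW'\{1+\sqrt n|\mathcal E(y)|\}^{1/20}.\tag{10}$$

By (7), all $L^p$ norms of $\sqrt n\,\mathcal E(\widehat Q)$ are $O(L^5)$. Hölder's inequality in (10) proves the first bound in (8). Lemma A.1 then gives the second. ∎

**Lemma B.2 (Iteration).** *Algorithm 1 satisfies $\|\mathcal E_j\|_p\le C_p\ell_r/\sqrt n$ for every $p\ge2$, uniformly over $\mathcal F_\omega$. In round $t\ge2$, $\mathbb P(D>M/2)\le C\ell_t^{-6}$.*

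*Proof.* Let $m_t$ also denote the number of users per level in the last round. In round $t$ we have $\log M\asymp\ell_t$, $M\le N$, and $m_t\ge cn/\ell_t$. Thus Lemma B.1 applies conditionally on earlier rounds. Pooling only increases the size of the core sample.

Let $B_t$ be $\sqrt{m_t}/\ell_t$ times the $L^p$ rank error in round $t$. In round one, $D\le N/2$, so $B_1\le C_p$. In round $t+1$, write $\ell=\ell_{t+1}$. Since $N/\sqrt n\le2u$ and $u\ell_t\le e^\ell$,

$$\|D\|_p\le1+CB_tu\ell_t\sqrt\ell\le C(1+B_t)M\ell^{-6}.\tag{11}$$

When $D>M/2$, we have $\log^4(M+D)\le C\ell^4(D/M)^{1/2}$. Combining (7), (8) and (11) gives

$$B_{t+1}\le C_p+C_p(1+B_t)^{1/2}.$$

Hence $B_t$ is bounded uniformly in $t$. The final round has $m_{r'}\asymp n$, and $\ell_{r'}\le\ell_*\ell_r$. This proves the moment bound. Markov's inequality in (11) proves the probability bound. ∎

*Proof of Theorem 3.2(i) and the upper bounds.* Lemma B.2 gives the upper bound in Theorem 3.1.

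Under the assumptions of Theorem 3.2, $r'=r$, $\log M\sim\ell_r$, and $M/N\to0$ in the last round. With probability tending to one, every level has $D\le M/2$. The cores are then disjoint, have total probability $o(1)$, and share $n-o(n)$ users. Conditionally on earlier rounds, Lemma A.1 gives $\boldsymbol G/s_n\Rightarrow\xi$, where $\boldsymbol G=\{G_j(x_{Q_j})\}_j$. Equation (8) gives $\mathcal E/s_n\Rightarrow\xi$. Lemma B.2 supplies uniform integrability, which proves attainment in (ii).

The right side of (10) is $o_{\mathbb P}(1)\{s_n+|\mathcal E(y)|\}$, uniformly in $y$. So the image of (4) under $\theta\mapsto\{F(\theta_j)-\tau_j\}_j$ lies between two balls centered at $-\boldsymbol G$, with radii $\{\sqrt q\pm o_{\mathbb P}(1)\}s_n$. The coverage and volume limits follow. ∎

## C Information and round-elimination tools

### C.1 Transcript information

Let $P_F^t$ be the law of the transcript through round $t$. Given the seed and the data, its probability factors as $\prod_ig_i(X_i)$, where $g_i$ multiplies user $i$'s message probabilities. This factorization is standard; see Barnes et al. (2020). Privacy gives $\sup g_i\le\lambda\inf g_i$ for every possible transcript. Put

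$$U_i(h)=\frac{\int g_ih}{\int g_if},\qquad I_t(F;h,h')=\mathbb E_F\sum_iU_i(h)U_i(h'),\qquad I_t(F;h)=I_t(F;h,h).$$

Then $|U_i(h)|\le\lambda\|h\|_1$. Summing over transcripts at fixed data gives

$$\mathbb E_FU_i(h)=\int h,\qquad\mathbb E_FU_i(h)U_{i'}(h)=\Big(\int h\Big)^2\quad(i\ne i').\tag{12}$$

When $\int h=0$, the score in density direction $h$ is $\sum_iU_i(h)$. Its Fisher information is therefore $I_t(F;h)$.

Let $\beta$ be the autocorrelation of a smooth nonnegative bump on $[-1/2,1/2]$, normalized so that $\beta(0)=1$. Then $0\le\beta\le1$, $\widehat\beta\ge0$, and $\int_0^\infty\widehat\beta=\pi$. For $0<\rho<R$, define

$$\varphi_{\rho,R}(x)=\frac1L\int_\rho^R\beta(x/\sigma)\frac{d\sigma}\sigma,\qquad L=\log(R/\rho).\tag{13}$$

This function equals one at zero and is supported in $[-R,R]$. Direct integration gives

$$\|\varphi'\|_1\le C,\quad\|\varphi\|_1\le\frac{CR}L,\quad\|\varphi'\|_\infty\le\frac C{\rho L},\quad\|\varphi''\|_\infty\le\frac C{\rho^2L},\quad\|\widehat{\varphi'}\|_\infty\le\frac\pi L.\tag{14}$$

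The last bound follows from $|\widehat{\varphi'}(y)|=L^{-1}\int_{\rho|y|}^{R|y|}\widehat\beta$.

**Lemma C.1 (Information bounds).** *Every $\varepsilon$-LDP protocol has the following properties.*

*(i) $\operatorname{TV}(P_F^t,P_{\widetilde F}^t)^2\le\lambda^2I_t(F;\widetilde f-f)/4$.*

*(ii) For $t\ge1$,*

$$I_t(F;h)\le(1+\lambda\|f-\widetilde f\|_1)^2I_t(\widetilde F;h)+\lambda^2n\|h\|_1^2\operatorname{TV}(P_F^{t-1},P_{\widetilde F}^{t-1}).$$

*(iii) Let $z$ be uniform on an interval of radius $R'$ whose $R$-enlargement lies in $[0,1]$. For fixed $F$,*

$$\mathbb E_zI_t\{F;\varphi_{\rho,R}'(\cdot-z)\}\le(1+R/R')\,n\pi^2\kappa^2/L^2.$$

*(iv) Let $h_\tau=\mathbf 1_{[0,\tau]}/\tau-\mathbf 1_{(\tau,1]}/(1-\tau)$. If $\|f-1\|_\infty\le\delta<1$, then $I_t(F;h_\tau)\le n/\{(1-\delta)V_\tau\}$.*

*Proof.* (i) Put $U_i=U_i(\widetilde f-f)$. The Kullback–Leibler divergence is $-\mathbb E\sum_i\log(1+U_i)$. Here $\mathbb EU_i=0$ and $1+U_i\ge1/\lambda$. On that range, $x-\log(1+x)\le\lambda^2x^2/2$. Apply Pinsker's inequality.

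(ii) Condition on the first $t-1$ rounds. Let $g_i$ be the factors at that time, and let $q_{iy}(x)$ be the probability of user $i$'s next message $y$. The conditional expectation of $\sum_iU_i(h)^2$ after round $t$ is

$$\sum_i\sum_y\frac{(\int g_iq_{iy}h)^2}{(\int g_iq_{iy}f)(\int g_if)}.$$

It lies in $[0,\lambda^2n\|h\|_1^2]$, so changing the law of the earlier transcript costs at most the stated total variation term. Replacing $f$ by $\widetilde f$ changes each denominator factor by a ratio of at most $1+\lambda\|f-\widetilde f\|_1$.

(iii) Let $\nu$ be uniform on the enlarged interval, and put $\widetilde g_i=g_i/\int g_if$. Since $\int\varphi'=0$, we may subtract $\mathbb E_\nu\widetilde g_i$ from $\widetilde g_i$ and restrict the result to that interval. Plancherel's identity and (14) give

$$\mathbb E_zU_i\{\varphi'(\cdot-z)\}^2\le(1+R/R')\pi^2L^{-2}\operatorname{Var}_\nu\widetilde g_i.$$

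By (12), $\mathbb E_F\mathbb E_\nu\widetilde g_i=1$. Proposition 2.1(ii) therefore gives $\mathbb E_F\operatorname{Var}_\nu\widetilde g_i\le\kappa^2$.

(iv) Let $x,y$ be the averages of $\widetilde g_i$ on $[0,\tau]$ and $(\tau,1]$. Then $\tau x+(1-\tau)y\le1/(1-\delta)$. Write $(x,y)=p(\lambda,1)+p'(1,\lambda)$ with $p,p'\ge0$. Equation (12) gives $\mathbb Ep=\mathbb Ep'=1/(\lambda+1)$. By convexity and homogeneity,

$$\mathbb E\frac{(x-y)^2}{\tau x+(1-\tau)y}\le\frac{\lambda_+^2}{\lambda+1}\Big(\frac1{1+\tau\lambda_+}+\frac1{\lambda-\tau\lambda_+}\Big)=\frac1{V_\tau}.$$

Since $U_i(h_\tau)=x-y$, the claim follows. ∎

Part (ii) is where the number of rounds enters. It compares information after $t$ rounds using only indistinguishability after $t-1$ rounds.

### C.2 Hiding the quantile locations

Say that $H$, with $H(0)=H(1)=0$, has *size at most $\delta$* if $|H'|\le\delta$ and $|H'(x)-H'(y)|\le\delta\omega(|x-y|)$. If its size is below a fixed constant, then $\mathrm{id}+H\in\mathcal F_\omega$. Since $\omega(x)\ge u\min(1,x/w)$,

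$$\|H'\|_\infty\le\delta u,\quad\|H''\|_\infty\le\delta u/w\quad\Longrightarrow\quad H\text{ has size at most }C\delta.\tag{15}$$

The bounds $\|H'\|_\infty,\|H''\|_\infty\le\delta$ also suffice, because $\omega(x)\ge x\omega(1)$ on $(0,1]$.

**Lemma C.2 (Round elimination).** *There is a constant $\bar\delta>0$ with the following property. Let $T\ge0$, $\ell_T\ge\ell_*$, and $0<\delta\le\bar\delta$. There are random distribution functions $F^-,F^+$, with quantile vectors $Z^-,Z$, such that:*

*(i) $F^\pm-\mathrm{id}$ have size at most $C(\delta+\ell_T^{-3})$, and $\|f^+-f^-\|_\infty\le C\delta$. If $T\ge1$, then also $\|f^\pm-1\|_\infty\le C(u+\ell_1^{-3})$.*

*(ii) Given $F^-$, the vector $Z$ is uniform on $Z^-+[-R',R']^k$, where $R'=\delta\ell_T/\sqrt n$.*

*(iii) For every $\varepsilon$-LDP protocol and every fixed $H$ of size at most $\bar\delta$,*

$$\mathbb E\operatorname{TV}(P^T_{F^++H},P^T_{F^-+H})\le C\delta.$$

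*Proof.* **Step 1: construction.** Put $\delta_t=\ell_{t+1}^{-3}$ for $t<T$, $\delta_T=\delta$, and $R_t=\delta_t\ell_t/\sqrt n$. By (2),

$$\sum_tR_t\le\sum_t\delta_t\le\delta+2\ell_T^{-3},$$

which is as small as needed by the choice of $\bar\delta$ and $\ell_*$.

Let $c_0$ be one quarter of the smallest gap among $0,\tau_1,\ldots,\tau_k,1$. Put $\varphi_0=\beta(\cdot/c_0)$, and $\varphi_t=\varphi_{w,R_{t-1}}$ for $t\ge1$. The logarithmic range of $\varphi_t$ satisfies

$$\log(R_{t-1}/w)=\log\{(e^{\ell_t}-e)/\ell_t^3\}\ge\ell_t/2.$$

Start from $F_{-1}=\mathrm{id}$ and $Z_{-1}=\boldsymbol\tau$. At level $t$, draw $Z_t$ uniformly on $Z_{t-1}+[-R_t,R_t]^k$, and set

$$F_t=F_{t-1}+\sum_j\theta_{tj}\varphi_t(\cdot-Z_{t-1,j}),\qquad\theta_{tj}=\frac{\tau_j-F_{t-1}(Z_{tj})}{\varphi_t(Z_{tj}-Z_{t-1,j})}.$$

The bumps for different $j$ lie in the disjoint intervals $[\tau_j-c_0,\tau_j+c_0]$. Hence $F_t(Z_{tj})=\tau_j$.

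By (14), $R_t\|\varphi_t'\|_\infty\le C\delta_t\le1/2$. Provided $F_{t-1}\in\mathcal F_\omega$, this gives $|\theta_{tj}|\le2bR_t$. For $t\ge1$, the first and second derivatives of $F_t-F_{t-1}$ are then bounded by $C\delta_tu$ and $C\delta_tu/w$. For $t=0$, both are bounded by $C\delta_0$. Each increment thus has size at most $C\delta_t$, and induction keeps every $F_t$ in $\mathcal F_\omega$. Taking $F^-=F_{T-1}$ and $F^+=F_T$ proves (i) and (ii).

**Step 2: indistinguishability.** Put $\Delta_t=\mathbb E\operatorname{TV}(P^t_{F_t+H},P^t_{F_{t-1}+H})$. The transcript at time zero is the seed, so $\Delta_0=0$.

For $t\ge1$, use Lemma C.1(ii) to replace $F_{t-1}+H$ by $F_{t-2}+H$. Given the latter, $Z_{t-1,j}$ is uniform on an interval of radius $R_{t-1}$. Lemma C.1(iii) gives

$$\mathbb EI_t\{F_{t-1}+H;\varphi_t'(\cdot-Z_{t-1,j})\}\le Cn(\ell_t^{-2}+\Delta_{t-1}).$$

Lemma C.1(i) and the bound on $\theta_{tj}$ now yield

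$$\Delta_t^2\le C\delta_t^2(1+\ell_t^2\Delta_{t-1}).$$

If $\Delta_{t-1}\le\ell_t^{-2}$, then $\Delta_t\le C_1\delta_t$, with $C_1$ independent of $t$ and $\ell_*$. For $t<T$, this is at most $\ell_{t+1}^{-2}$ once $\ell_*\ge C_1$. Induction proves (iii). ∎

## D Proofs of the exact lower bounds

We prove the lower bounds in Theorem 3.2(ii)–(iii). The argument also applies when $r=1$, and along any subsequence on which $\ell_r\to\infty$. Write $\ell=\ell_r$ and $s=s_n$.

**Step 1: a fine perturbation independent of the location.** Apply Lemma C.2 with $T=r-1$ and $\delta=\ell^{-3}$. Then $R'=\ell^{-3}(e^\ell-e)w$. Put

$$R=R'/\ell,\qquad\rho=\ell^{10}w,\qquad\gamma=\ell^{-2},\qquad S=\ell^4/\sqrt n,\qquad\varphi=\varphi_{\rho,R}.$$

Thus $L=\log(R/\rho)\sim\ell$.

Form the finite dictionary of functions $\beta\{(x-y)/\sigma\}$ supported in $[0,1]$, with $\sigma\in\rho e^{\gamma\mathbb Z}\cap[\rho,R]$ and $y\in\gamma\sigma\mathbb Z$. Each point belongs to at most $C\ell^5$ supports. Let $H_\vartheta$ be the combination with coefficient vector $\vartheta$. If $\|\vartheta\|_\infty\le2S$, then

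$$\|H_\vartheta\|_\infty\le C\rho/\ell,\qquad\|H_\vartheta'\|_\infty\le Cu/\ell,\qquad\|H_\vartheta''\|_\infty\le Cu/(\ell w).\tag{16}$$

In the integral (13) for $\varphi(\cdot-Z_j)$, round each scale down to the dictionary grid, and then round the center. This gives a convex combination $\phi_j$ of dictionary elements with

$$\|\phi_j'-\varphi'(\cdot-Z_j)\|_1\le C\gamma,\qquad|\phi_j(x)-1|\le C(\gamma+|x-Z_j|/\rho).\tag{17}$$

Fix $A>0$. Independently of $F^\pm$ and of each other, draw $\vartheta$ with i.i.d. uniform coordinates on $[-S,S]$, and draw $\eta$ from $N_k(0,A^2I_k)$ conditioned on $\|\eta\|\le\sqrt\ell$. The prior is

$$F_\eta=F^++H_\vartheta+s\sum_j\eta_j\phi_j=F^++H_{\vartheta'}.$$

Here $\|\vartheta'\|_\infty\le2S$. By (15) and (16), every $F_\eta$ lies in $\mathcal F_\omega$, has density $1+O(1/\ell)$, and has its $j$th quantile within $C\rho/\ell$ of $Z_j$.

Given $F^\pm$ and $\vartheta$, this quantile depends only on $\eta_j$. Implicit differentiation and (17) give

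$$\frac{dQ_j}{d\eta_j}=-s\{1+O(1/\ell)\}.\tag{18}$$

**Step 2: the average information.** First fix $H=H_\vartheta$ and a unit vector $v\in\mathbb R^k$. Put $h_j=\varphi'(\cdot-Z_j)$. Given $F^-$, the functions $h_j$ are independent, and

$$\|\mathbb E(h_j\mid F^-)\|_1\le\|\varphi\|_1/R'\le C\ell^{-2}.$$

The off-diagonal terms of $\mathbb EI_r(F^-+H;\sum_jv_jh_j)$ are therefore $O(n\ell^{-4})$. Lemma C.1(iii) bounds the sum of the diagonal terms by $(1+o(1))s^{-2}$.

By Lemmas C.1(ii) and C.2, replacing $F^-$ by $F^+$ costs a factor $1+o(1)$ and an additive $O(n\ell^{-3})$. By (17), replacing $h_j$ by $\phi_j'$ changes the square root of the information by $O(\sqrt n\,\ell^{-2})$. Uniformly in $\vartheta$ and $v$, we obtain

$$s^2\,\mathbb EI_r\Big(F^++H_\vartheta;\sum_jv_j\phi_j'\Big)\le1+o(1).\tag{19}$$

Given $F^\pm$, the laws of $\vartheta'$ and $\vartheta$ differ in total variation by at most $Cs\sqrt\ell/S=O(\ell^{-5/2})$. The integrand on the left of (19), including the factor $s^2$, is at most $C\ell^2$. Hence (19) also holds with $F_\eta$ in place of $F^++H_\vartheta$, after averaging over the prior.

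Let $\boldsymbol U_i=\{U_i(\phi_j')\}_j$, normalized by the density at $\eta=0$, and put $J=s^2\sum_i\boldsymbol U_i\boldsymbol U_i^\top$. Normalizing at the true $\eta$ multiplies each $\boldsymbol U_i$ by $1+o(1)$. Under the joint law of the prior and transcript,

$$\mathbb EJ\preceq(1+o(1))I_k.\tag{20}$$

**Step 3: the posterior.** Reveal $F^\pm$ and $\vartheta$ to the statistician. The log-likelihood ratio in $\eta$ is

$$\sum_i\log(1+s\eta^\top\boldsymbol U_i)=s\eta^\top\sum_i\boldsymbol U_i-\tfrac12\eta^\top J\eta+O(ns^3\ell^{3/2}).$$

The remainder is uniformly $o(1)$, because $\ell\le C\log n$. So the posterior is within $o(1)$ in total variation of a Gaussian law $\mu$, with precision $J_A=J+A^{-2}I_k$, conditioned on the ball $\mathcal B=\{\|\eta\|\le\sqrt\ell\}$.

We next remove the conditioning. The prior probability of $\mathcal B/2$ tends to one. By Markov's inequality, $\mu(\mathcal B/2)\ge\mu(\mathcal B)/2$ with probability tending to one. Let $\Phi$ be the standard normal distribution function. Since $\mu$ has covariance at most $A^2I_k$, Gaussian isoperimetry (Borell, 1975) gives

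$$x:=\Phi^{-1}\{\mu(\mathcal B)\}\ge\Phi^{-1}\{\mu(\mathcal B/2)\}+\sqrt\ell/(2A).$$

Thus $\Phi\{x-\sqrt\ell/(2A)\}/\Phi(x)\ge1/2$. This ratio increases in $x$ and tends to zero at each fixed $x$. It follows that $x\to\infty$ and $\mu(\mathcal B)\to1$. The posterior is therefore within $o_{\mathbb P}(1)$ of $\mu$ in total variation.

**Step 4: convex losses.** Put $Y=\{\widehat{\boldsymbol Q}-\boldsymbol Q|_{\eta=0}\}/s$, which is known to the statistician. Equation (18) gives

$$\mathcal E/s=Y+\eta+o(1)(1+\|Y+\eta\|).$$

For fixed $B$, the loss $\mathcal L_B=\min(\mathcal L,B)$ is continuous and constant outside a compact set. This remainder therefore changes it by $o(1)$, uniformly.

Anderson's (1955) inequality states that translating a centered Gaussian cannot increase the probability of a symmetric convex set. Applied to the sublevel sets of $\mathcal L_B$, it bounds the Bayes risk below by $\mathbb E\mathcal L_B(J_A^{-1/2}\xi)-o(1)$, with $\xi$ independent of $J_A$. Since $\|J_A^{-1/2}\|\le A$, the truncation error vanishes uniformly as $B\to\infty$.

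The matrix $\Gamma=\mathbb E\{\nabla\mathcal L(\xi)\xi^\top\}$ is the Hessian at zero of the convex function $y\mapsto\mathbb E\mathcal L(y+\xi)$. Hence $\Gamma\succeq0$. Convexity and the inequality $x^{-1/2}\ge1-(x-1)/2$ give

$$\mathbb E_\xi\mathcal L(J_A^{-1/2}\xi)\ge\mathbb E\mathcal L(\xi)+\operatorname{tr}\{\Gamma(J_A^{-1/2}-I_k)\}\ge\mathbb E\mathcal L(\xi)-\tfrac12\operatorname{tr}\{\Gamma(J_A-I_k)\}.$$

Take expectations and use (20). Letting $n$, $B$ and $A$ tend to infinity, in that order, proves (ii).

**Step 5: volume.** Choose any $q'$ with $v_kq'^{k/2}>V$. By (18) and the bounds on the density, the values of $\eta$ whose quantile vectors lie in the confidence set have volume at most $v_kq'^{k/2}$, with probability tending to one. Among sets of this volume, a density ellipsoid has the largest Gaussian mass. Thus the posterior coverage is at most

$$\Psi_k\{q'(\det J_A)^{1/k}\}+o_{\mathbb P}(1)\le\Psi_k(q'\operatorname{tr}J_A/k)+o_{\mathbb P}(1).$$

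The function $\Psi_k$ vanishes at zero. It is concave if $k\le2$, and otherwise it is strictly convex and then concave. The assumption $q\Psi_k'(q)\le\Psi_k(q)$ places $q$ in the concave part and makes the tangent at $q$ nonnegative at zero. That tangent therefore dominates $\Psi_k$ on $[0,\infty)$.

Taking expectations and using (20) gives

$$1-\alpha\le\Psi_k(q)+\Psi_k'(q)\{q'(1+A^{-2})-q\}.$$

Letting $A\to\infty$ yields $q'\ge q$, which proves (iii). ∎

## E Proofs of the rate and threshold results

We use the following form of the van Trees inequality (Gill and Levit, 1995). Give the parameters independent priors with densities $A_l^{-1}\cos^2\{\pi x/(2A_l)\}$ on $[-A_l,A_l]$. For a differentiable target $Q$ and a fixed direction $v$ with Fisher information $I(v)$,

$$\mathbb E(\widehat Q-Q)^2\ge\frac{(\mathbb E\partial_vQ)^2}{\mathbb EI(v)+\pi^2\sum_lv_l^2/A_l^2}.\tag{21}$$

Our likelihoods are polynomials in the parameters and have bounded scores, so the regularity conditions hold.

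### E.1 The variance bound and the minimax rate

Choose smooth functions $\Theta_n$ that vanish at $0$ and $1$ and satisfy

$$\|\Theta_n'-h_\tau\|_1\to0,\qquad\|\Theta_n'\|_\infty\le C,\qquad\|\Theta_n''\|_\infty\le C\log n.$$

Apply (21) to $\mathrm{id}+\theta\Theta_n$, with $|\theta|\le(\log n)/\sqrt n$. These distributions lie in $\mathcal F_\omega$, their densities are $1+o(1)$, and $\partial_\theta Q=-1+o(1)$. Lemma C.1(iv) bounds the information by $(1+o(1))n/V_\tau$, for any number of rounds. This proves the first assertion of Theorem 3.3(ii). Applied to one coordinate, it also gives $R_{n,r}\ge c/\sqrt n$ for every $k$.

*Proof of Theorem 3.1.* Only the lower bound remains. If it failed, some sequence of pairs $(n,r)$ with $n\to\infty$ would satisfy $\sqrt nR_{n,r}/\ell_r\to0$. Along a subsequence, either $\ell_r$ is bounded or $\ell_r\to\infty$. The first case contradicts the preceding bound. The second contradicts Appendix D with squared loss. ∎

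### E.2 The root-n threshold

Fix $r\ge2$, and put $L_n=\log^{(r-1)}n$. Since $u$ is bounded, (1) gives $\ell_{r-1}\le CL_n$.

Suppose $uL_n\ge c>0$ along a subsequence. If $1\le t\le r-2$ and $\ell_t\asymp\log^{(t)}n$, then $u\ge c/\log^{(t+1)}n$ implies $\ell_{t+1}\sim\log^{(t+1)}n$. Starting from $\ell_1\asymp\log n$, we conclude that

$$uL_n\ge c\quad\Longrightarrow\quad\ell_{r-1}\asymp L_n\tag{22}$$

along that subsequence.

Write $w_n$ for $w$ at sample size $n$. For $x\in[w_{n+1},w_n]$, we have $\omega(w_{n+1})\le\omega(x)\le\omega(w_n)$ and $\log^{(r-1)}(1/x)\asymp L_n$. So $uL_n$ is bounded exactly when $\Omega_r$ is bounded near zero, and it tends to zero exactly when $\Omega_r$ does. Since $\ell_r=\log(e+u\ell_{r-1})$, Theorem 3.1 and (22) prove Theorem 3.3(i). ∎

*Proof of Corollary 3.4.* Here $u$ is constant, and $\log(e+ux)=\log x+O(1)$ uniformly for $x\ge1$. By induction, there is one constant $C$ such that $|\ell_t-\log^{(t)}n|\le C$ for $t\ge2$, as long as $\log^{(t-1)}n\ge2C$. Theorem 3.2(ii) gives the first claim. Together with monotonicity, this estimate shows that $\ell_{r_n}$ is bounded exactly when $\log^*n-r_n$ is bounded above. Theorem 3.1 gives the second claim. ∎

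### E.3 The efficiency threshold

*Sufficiency.* Suppose $\Omega_r\to0$, and fix a small $\delta>0$. Run Algorithm 1 for $r-1$ rounds on $\lfloor\delta n\rfloor$ users. Lemma B.2 gives a pilot with $\|\widetilde Q-Q\|_p\le C_{p,\delta}L_n/\sqrt n$ for every $p$.

Put $h=n^{-1/4}$. In the last round, use binary randomized response with $\lfloor\delta n\rfloor$ users at each of $\widetilde Q\pm h$, and with all remaining users at $\widetilde Q$. Let $\widehat f$ be the resulting central difference, clipped to $[a,b]$. Return

$$\widehat Q=\widetilde Q+\{\tau-\widehat F(\widetilde Q)\}/\widehat f,$$

clipped to $[0,1]$.

By the moment bounds, both $\widetilde Q$ and the unclipped $\widehat Q$ are within $h$ of $Q$, except with probability $O(n^{-2})$. On that event,

$$F(\widehat Q)-\tau=F(\widetilde Q)-\widehat F(\widetilde Q)+\{\tau-\widehat F(\widetilde Q)\}(\bar f/\widehat f-1),$$

where $\bar f$ averages $f$ between $\widetilde Q$ and $\widehat Q$. On the same event, $|\bar f-\widehat f|$ is at most $\omega(4h)$ plus a noise term with $L^4$ norm $C_\delta n^{-1/4}$. The final product therefore has $L^2$ norm at most

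$$C_\delta L_n\{\omega(4h)+n^{-1/4}\}/\sqrt n=o(n^{-1/2}).$$

The leading term has second moment $\{V_\tau+o(1)\}/\{(1-3\delta)n\}$. Letting $\delta\downarrow0$ proves $nR_{n,r}^2\to V_\tau$.

*Necessity.* Suppose $\limsup_{x\downarrow0}\Omega_r(x)>0$. We may assume $\omega(0+)=0$. Otherwise, pass to the smaller modulus $c/\log^{(r-1)}(x_0+1/x)$, with $c$ small and $x_0$ large. By (22), along a subsequence,

$$u\to0,\qquad\ell_{r-1}\to\infty,\qquad u\ell_{r-1}\ge c_1$$

for some $c_1>0$.

Fix a small $\gamma>0$. Apply Lemma C.2 with $T=r-1$ and $\delta=\gamma c_1/(u\ell_{r-1})\le\gamma$. Then $R'=\gamma c_1w$. Put $\rho=\gamma R'$ and

$$H=\theta\Theta_n+\sum_y\vartheta_y\,\beta\{(\cdot-y)/\rho\}.$$

The sum covers those $y\in\gamma\rho\mathbb Z$ whose bumps are supported in $[0,1]$.

Use cosine-squared priors, independent of each other and of $F^\pm$. Their half-widths are $\min(u^{-1/2},\log n)/\sqrt n$ for $\theta$ and $c_\gamma/\sqrt n$ for each $\vartheta_y$. By (15), a sufficiently small constant $c_\gamma>0$ makes the size of $H$ at most $\gamma$. Then $F=F^++H$ belongs to $\mathcal F_\omega$. Uniformly over the prior,

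$$f=1+o(1),\qquad Q=\tau+o(1),\qquad Q-Z=o(\rho).$$

Let $y_Z$ be the dictionary center nearest $Z$, and let $h_Z$ be the derivative of its bump. Given $F^\pm$, use the direction with weight $1-p$ on $\theta$ and weight $p$ on $\vartheta_{y_Z}$, where $0<p<1$. In this direction,

$$-\partial_vQ\ge1-Cp\gamma-o(1).$$

Lemma C.1(iv) gives $I_r(F;\Theta_n')\le(1+o(1))n/V_\tau$, and $I_r(F;h_Z)\le Cn$. We claim that the cross term satisfies

$$|\mathbb EI_r(F;\Theta_n',h_Z)|\le C\gamma n.\tag{23}$$

Fix $H$. Apply Lemma C.1(ii) in both directions and polarize. By Lemma C.2, replacing $F^+$ by $F^-$ costs at most $C\gamma n$. Replacing $y_Z$ by $Z$ costs the same amount. Given $F^-$, the derivative of the bump centered at $Z$ has a mean with $L^1$ norm at most $C\rho/R'=C\gamma$. Bilinearity now proves (23).

Apply (21) conditionally on $F^\pm$, and average using Jensen's inequality. Along the subsequence,

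$$\liminf nR_{n,r}^2\ge\frac{(1-Cp\gamma)^2}{(1-p)^2/V_\tau+Cp\gamma+C_\gamma p^2},$$

where $C$ does not depend on $\gamma$. At $p=0$, the right side equals $V_\tau$ and has derivative $V_\tau\{2-O(\gamma)\}$. Choosing first $\gamma$ and then $p$ sufficiently small makes it strictly larger than $V_\tau$. Hence $nR_{n,r}^2$ does not converge to $V_\tau$, which completes the proof of Theorem 3.3. ∎
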